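# On the exact complexity of averaging Tikhonov methods for monotone nested variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many steps averaging Tikhonov methods need on monotone, Lipschitz continuous nested variational inequalities over a compact convex set. Accuracy is measured as by Lampariello, Priori and Sagratella, through the upper-level primal gap and the lower-level natural residual. The methods we consider never restart from the average. For a common tolerance $\delta$, the optimal worst-case number of plain projection steps has order $\delta^{-6}$, over all nonnegative stepsizes, Tikhonov parameters and weights. For extragradient-type steps with bounded stepsizes and inertia at most $1/2$, it has order $\delta^{-3}$. The bounds also match for two different tolerances, provided the lower-level one is the smaller. Finally, we show that the exponent nine, proved by those authors for their own parameter choice, is exact. All examples have four variables.

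## 1 Introduction

We ask how fast averaging can solve a variational inequality posed over the solution set of another one. The usual approach to these nested problems is Tikhonov regularization: a small multiple of the upper-level map is added to the lower-level map [7, 10].

Lampariello, Priori and Sagratella [11] showed that monotonicity of both maps suffices if the projection steps are averaged. Their Projected Averaging Tikhonov Algorithm (PATA) brings the upper-level primal gap and the lower-level natural residual below $\delta$ in $O(\delta^{-9-\xi})$ steps, for every $\xi>0$. Later analyses mostly use dual gaps at both levels. For those measures, projection steps give $O(\delta^{-4})$, up to an arbitrarily small loss in the exponent [9, 11], and extragradient steps give $O(\delta^{-2})$ [1, 5, 14]. The recent method of [2] controls, under a summability condition, the lower-level residual at the last iterate and the upper-level dual gap at an average.

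As for lower bounds, the standard single-level examples [8, 13] are affine. For affine maps, averaging controls the primal gap as well as the dual one, so such examples cannot show what averaging loses. We know of no earlier matching bounds for averaging methods under the criterion of [11].

We prove such bounds. The best exponent is six for projection steps, and three for the extragradient, optimistic and inertial updates of [1, 5, 14] with parameters in a bounded range. These are statements about classes of methods, defined in section 3. They do not cover anchoring or restarts from the average. Within the classes, the lower bounds hold even if every parameter is chosen with full knowledge of the problem.

## 2 Problem definition and motivation

Given $Y\subseteq\mathbb R^n$ and $F,G:Y\to\mathbb R^n$, let
$$S\triangleq\{x\in Y: F(x)^\top(y-x)\ge0\ \ \forall y\in Y\}.$$
The nested problem asks for $x\in S$ such that $G(x)^\top(y-x)\ge0$ for all $y\in S$. We assume throughout that:

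- (A1) $G$ is monotone and $L_G$-Lipschitz on $Y$;
- (A2) $F$ is monotone and $L_F$-Lipschitz on $Y$;
- (A3) $Y$ is nonempty, convex and compact.

Then $S$ is nonempty, convex and compact [6, Chapter 2]. Norms are Euclidean, $P_Y$ is the projection onto $Y$, and $r_+\triangleq\max\{r,0\}$. We collect the constants of the problem in
$$\Lambda\triangleq\max\Big\{1,\ L_F,\ L_G,\ \max_Y\|F\|,\ \max_Y\|G\|,\ \operatorname{diam}Y\Big\}.$$

As in [11, Theorem 2], we call $x\in Y$ a *$(\delta_{\rm up},\delta_{\rm low})$-solution* if
$$\operatorname{Gap}(x)\triangleq\max_{y\in S}G(x)^\top(x-y)\le\delta_{\rm up},\qquad V(x)\triangleq\|x-P_Y(x-F(x))\|\le\delta_{\rm low}.$$
The complexity turns out to be governed by
$$M\triangleq\frac1{\delta_{\rm low}^2}+\frac1{\delta_{\rm low}\,\delta_{\rm up}^2},$$
which has order $\delta^{-3}$ when both tolerances equal $\delta$. Our results are the following.

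- For small tolerances with $\delta_{\rm low}\le\delta_{\rm up}$, averaging needs $\Theta(M^2)$ projection steps, or $\Theta(M)$ bounded extragradient-type steps, in the worst case (Theorems 1 and 2).
- One fixed problem, with a linear lower level and a convex upper-level objective, forces $\Omega(\delta^{-6}/\ln^6(1/\delta))$ projection steps for every small $\delta$. Here stepsizes are at most one, Tikhonov parameters are at least one, and weights are nonnegative (Theorem 3).
- With the parameters of [11, Theorem 2], PATA needs $\Omega(\delta^{-9})$ steps in the worst case (Theorem 4).

## 3 Averaging Tikhonov schemes

Write $\Phi_\tau\triangleq F+\frac1\tau G$. A step of size $\gamma$ along $\Phi_\tau$ gives the two maps the coefficients $a=\gamma$ and $b=\gamma/\tau$. We work with $a$ and $b$ directly.

An **explicit run** from $y^0\in Y$ is a sequence
$$y^{k+1}=P_Y\big(y^k-a_kF(y^k)-b_kG(y^k)\big),\qquad a_k,b_k\ge0. \tag{1}$$
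Nothing else is required of $a_k$ and $b_k$. The iterates of PATA form an explicit run, because PATA uses its averages only as outputs and to decide when to reset the parameters.

An **extragradient-type run** starts from $y^{-1}=x^{-1}=y^0\in Y$ and sets
$$\begin{aligned}
w^k&=y^k+\alpha_k(y^k-y^{k-1}),\\
x^k&=P_Y\big(w^k-a_kF(v^k)-b_kG(v^k)\big),\\
y^{k+1}&=P_Y\big(w^k-a_kF(x^k)-b_kG(x^k)\big),
\end{aligned} \tag{2}$$
where $a_k,b_k,\alpha_k\in[0,\frac12]$ and $v^k\in\{P_Y(w^k),x^{k-1},x^k\}$. The three choices of $v^k$ give the extragradient step [1, 14], the optimistic step [5] and the proximal step.

A run of $K$ steps *visits* $y^0,\dots,y^K$ and, in case (2), the points $x^k,v^k$ with $k<K$.

Averaging solves the Tikhonov subproblem in the dual sense. Passing from a dual to a primal error $\zeta$ costs a square root, as is well known. In [11] this is done for the subproblem, and the outcome is then multiplied by $\tau$. The next proposition treats the upper level directly, and in effect replaces $\tau\sqrt\zeta$ by $\sqrt{\tau\zeta}$.

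**Proposition 1.** *Assume (A1)–(A3). Let $z\in Y$, $\tau>0$ and $\zeta\ge0$ satisfy*
$$\Phi_\tau(y)^\top(z-y)\le\zeta\qquad\forall y\in Y. \tag{3}$$
*Then, for every $\theta\in(0,1]$,*
$$\operatorname{Gap}(z)\le\frac{\tau\zeta}{\theta}+\theta\Lambda^3,\qquad V(z)\le\frac{2\Lambda}{\tau}+2\sqrt{\Lambda\zeta}.$$

*Proof.* Take $y\in S$ and $y_\theta=z+\theta(y-z)$. Monotonicity gives
$$F(y_\theta)^\top(z-y)\ge F(y)^\top(z-y)\ge0.$$
Hence (3) at $y_\theta$ yields $G(y_\theta)^\top(z-y)\le\tau\zeta/\theta$. Replacing $G(y_\theta)$ by $G(z)$ costs at most $\theta\Lambda^3$.

Next let $p=P_Y(z-F(z))$ and $V=\|z-p\|$, so that $F(z)^\top(z-p)\ge V^2$. At $y=z+(p-z)/(2\Lambda)$, Lipschitz continuity gives $F(y)^\top(z-p)\ge V^2/2$. Now (3) at $y$ gives $V^2\le4\Lambda\zeta+2\Lambda V/\tau$, which implies the second bound. $\square$

**Theorem 1.** *Assume (A1)–(A3), let $\delta_{\rm up},\delta_{\rm low}\in(0,1]$, and set $\tau=4\Lambda/\delta_{\rm low}$, $a_k=\gamma$, $b_k=\gamma/\tau$. Each of the following points is a $(\delta_{\rm up},\delta_{\rm low})$-solution:*

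*(i) the mean of $y^0,\dots,y^{K-1}$ in (1), if $K\ge1600\Lambda^{12}M^2$ and $\gamma=K^{-1/2}$;*

*(ii) the mean of $x^0,\dots,x^{K-1}$ in (2), if $K\ge16\Lambda^7M$, $\gamma=1/(2\Lambda)$, $\alpha_k=0$ and $v^k=y^k$.*

*Proof.* By Proposition 1 with $\theta=\delta_{\rm up}/(2\Lambda^3)$, it suffices to prove (3) with $\zeta\le1/(16\Lambda^4M)$. Fix $y\in Y$.

In case (i), nonexpansiveness of $P_Y$ and $\|\Phi_\tau\|\le2\Lambda$ give
$$2\gamma\,\Phi_\tau(y^k)^\top(y^k-y)\le\|y^k-y\|^2-\|y^{k+1}-y\|^2+4\gamma^2\Lambda^2. \tag{4}$$
Summation and monotonicity give (3) with $\zeta=5\Lambda^2/(2\sqrt K)$.

In case (ii) we have $\gamma^2(L_F^2+L_G^2/\tau^2)\le\frac12$. Under this condition the standard extragradient inequality
$$2\gamma\,\Phi_\tau(y)^\top(x^k-y)\le\|y^k-y\|^2-\|y^{k+1}-y\|^2$$
holds; see [12] and [14, Lemma 3(ii)]. Summation gives (3) with $\zeta=\Lambda^3/K$. $\square$

## 4 Main lower bounds

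From now on
$$Y=\mathbb B\times[-1,1]\times[-1,1]\subset\mathbb R^4,\qquad x=(u,s,t),$$
where $\mathbb B$ is the closed unit disc. We denote by $J$ the rotation of the plane by $\pi/2$ and by $e_1$ a fixed unit vector. Iterates are written $y^k=(u^k,s^k,t^k)$, and $\rho_k\triangleq\|u^k\|^2$. The projection onto $Y$ acts separately on the three blocks.

We use two families of problems. Both depend on a sign $\sigma=\pm1$ and on $\varepsilon\in(0,\frac1{50}]$.

**Family A.** Let $\omega\in\{0,1\}$ and $\eta\in(0,\frac14]$, and let $[s]_\eta$ be the projection of $s$ onto $[-\eta,\eta]$. With $\ell=(1-s)/2\in[0,1]$ and $\chi(u)=(\frac12-\|u\|)_+$, set
$$F(x)=\begin{pmatrix}\omega Ju\\ [s]_\eta\\ 0\end{pmatrix},\qquad
G(x)=\begin{pmatrix}\omega Ju+\ell^2(\varepsilon Ju+\varepsilon^2u)\\ -4\ell\\ t-\sigma\varepsilon\ell\chi(u)\end{pmatrix}.$$
Here $S=\{x\in Y:s=0\}$ if $\omega=0$, and $S=\{x\in Y:u=0,\ s=0\}$ if $\omega=1$.

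**Family B.** Let $\omega\in\{\varepsilon,1\}$. With $d(u)=u-P_{\frac56\mathbb B}(u)$ and $\psi(u)=(\frac1{12}-\|d(u)\|)_+$, set
$$F(x)=\frac34\begin{pmatrix}\omega Ju+\varepsilon^2d(u)\\ s\\ t-\sigma\varepsilon\psi(u)\end{pmatrix},\qquad
G(x)=\frac34\begin{pmatrix}0\\ -1\\ 0\end{pmatrix}.$$
The vector $d(u)$ is a multiple of $u$ with coefficient in $[0,1]$. Moreover, $\psi=\frac1{12}$ for $\|u\|\le\frac56$ and $\psi=0$ for $\|u\|\ge\frac{11}{12}$.

Both families satisfy (A1)–(A3) with $\Lambda\le5$, by Lemma 1 in the Appendix.

The construction starts from the rotation example of [11, Section 5], in which the iterates circle and their average approaches the center. We hide a force of size $\varepsilon$ near the center, in the direction $t$. Monotonicity then demands an inward drift, but only one of size $\varepsilon^2$. In Family A, following $G$ also pushes $s$ towards $1$, where this drift is switched off, and $F$ brings $s$ back at speed at most $\eta$. The sustainable drift is therefore of order $\varepsilon^2\eta$, however the two maps are mixed.

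**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $0<\delta_{\rm low}\le\delta_{\rm up}\le10^{-4}$ and $y^0=(e_1,1,0)$. Consider either explicit runs of at most $cM^2$ steps, or extragradient-type runs of at most $cM$ steps. In each case there are two problems, indexed by $\sigma=\pm1$ and satisfying (A1)–(A3) with $\Lambda\le5$, such that:*

*(i) every point visited by any such run has $t=0$, and the maps of the two problems agree at that point;*

*(ii) problem $\sigma$ has no $(\delta_{\rm up},\delta_{\rm low})$-solution with $\sigma t\le0$.*

*Consequently, no affine combination of visited points is a $(\delta_{\rm up},\delta_{\rm low})$-solution of either problem. Any other output computed from the visited points and the values of $F$ and $G$ at them fails on at least one of the two problems.*

*Proof.* In both families, the evolution of $(u,s)$ does not depend on $t$ or $\sigma$. Where $\chi$, respectively $\psi$, vanishes, the maps do not depend on $\sigma$, and the $t$-component of $a_kF+b_kG$ is a nonnegative multiple of $t$. The value $t=0$ is then preserved by (1) and (2). This includes the proximal step, since $t=P_{[-1,1]}(-\kappa t)$ with $\kappa\ge0$ forces $t=0$.

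For (i), it is thus enough to show that all visited points have $\|u\|\ge\frac12$ in Family A, or $\|u\|\ge\frac{11}{12}$ in Family B.

**Case 1: $\delta_{\rm low}\ge\delta_{\rm up}^2$.** We take Family A with $\varepsilon=200\,\delta_{\rm up}$ and $\eta=2\delta_{\rm low}$. Then $M$ is at most a constant multiple of $1/(\varepsilon^2\eta)$.

*Claim (ii).* Let $\sigma t\le0$ and $V(x)\le\delta_{\rm low}$. The $s$-component of the residual has modulus $\min\{|s|,\eta\}$. So $|s|\le\delta_{\rm low}$ and $\ell\ge\frac13$. For any $y\in S$, the $s$-block contributes at least $-4\delta_{\rm low}$ to $G(x)^\top(x-y)$.

If $\|u\|\le\frac14$, choose $y=(0,0,\sigma)\in S$. The $u$-block contributes a nonnegative amount, and the $t$-block contributes
$$(\varepsilon\ell\chi(u)-\sigma t)(1-\sigma t)\ge\varepsilon/12.$$
If $\|u\|>\frac14$, then $\omega=0$ by Lemma 2. Choose $y=(-Ju/\|u\|,0,t)\in S$. The $u$-block contributes at least $\ell^2\varepsilon\|u\|\ge\varepsilon/36$. In both situations
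$$\operatorname{Gap}(x)\ge\varepsilon/36-4\delta_{\rm low}>\delta_{\rm up}.$$

*Claim (i), explicit runs.* Take $\omega=1$ and define $E_k=\rho_k+\varepsilon^2s^k$. We prove by induction that
$$E_k\ge1-\varepsilon^2-k\varepsilon^4\eta^2\qquad\text{for }k\le\frac1{2\varepsilon^4\eta^2}. \tag{5}$$
This gives $\rho_k\ge\frac12-2\varepsilon^2\ge\frac14$, as required.

Inequality (5) holds whenever $\rho_k=1$, in particular for $k=0$. Suppose that it holds at $k$ and that $\rho_{k+1}<1$. Then the projection onto $\mathbb B$ is inactive. Dropping the index from $a,b,\ell$, we get
$$\rho_{k+1}=\rho_k\big[(1-b\varepsilon^2\ell^2)^2+(a+b+b\varepsilon\ell^2)^2\big]\ge\rho_k-2b\varepsilon^2\ell^2+\frac{a^2+b^2}4.$$
Since $1-s^k=2\ell$, we also have
$$s^{k+1}\ge\min\{1,s^k+4b\ell\}-a\eta=s^k+2\ell\min\{1,2b\}-a\eta.$$
Considering $b\le1$ and $b>1$ separately shows that $b\ell^2\le\ell\min\{1,2b\}+b^2$. Therefore
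$$E_{k+1}-E_k\ge\Big(\frac14-2\varepsilon^2\Big)b^2+\frac{a^2}4-\varepsilon^2\eta a\ge-\varepsilon^4\eta^2,$$
and (5) follows.

*Claim (i), extragradient-type runs.* Take $\omega=0$, and let $\bar s^k,\bar\ell_k$ be the values of $s,\ell$ at $x^k$. By induction, both $\bar s^k$ and $s^{k+1}$ are at least $s^k-\eta$. Indeed, inertia lowers $s$ by at most $\eta/2$, so does $F$, and $G$ does not lower it.

It follows that $4b_k\bar\ell_k\le2\bar\ell_k=1-\bar s^k\le1-s^k+\eta$. Hence
$$s^{k+1}\ge\min\{1,\,s^k-\eta+4b_k\bar\ell_k\}=s^k-\eta+4b_k\bar\ell_k.$$
Summing gives $4\sum_{j<k}b_j\bar\ell_j\le2+k\eta$. Lemma 3 applies with $\beta_k(x)=b_k\ell^2$ and yields
$$\rho_k\ge1-5\varepsilon^2(2+k\eta)\ge0.49\qquad\text{for }k\le\frac1{10\varepsilon^2\eta}.$$
By the same lemma, all visited points have $\|u\|\ge0.7-2\varepsilon>\frac12$.

**Case 2: $\delta_{\rm low}<\delta_{\rm up}^2$.** We take Family B with $\varepsilon=20\,\delta_{\rm low}\le\frac1{500}$. Then $M$ is at most a constant multiple of $\varepsilon^{-2}$.

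*Claim (ii).* Let $\sigma t\le0$. If $\|u\|\le\frac56$, the $t$-component of the residual has modulus $\frac34|t-\sigma\varepsilon/12|\ge\varepsilon/16$. Otherwise Lemma 2 gives $V(x)\ge\frac38\omega\|u\|\ge\varepsilon/16$. Thus $V(x)>\delta_{\rm low}$.

*Claim (i), explicit runs.* Take $\omega=1$ and write $a=\frac34a_k$. Before projection, a step multiplies $\rho_k$ by at least $1-2a\varepsilon^2+a^2\ge1-\varepsilon^4$. So $\rho_k\ge1-k\varepsilon^4\ge\frac78>(\frac{11}{12})^2$ for $k\le1/(8\varepsilon^4)$.

*Claim (i), extragradient-type runs.* Take $\omega=\varepsilon$. Lemma 3 with $\beta_k(x)=\frac34a_k$ gives $\rho_k\ge1-10k\varepsilon^2\ge0.9$ for $k\le1/(100\varepsilon^2)$. All visited points then have $\|u\|\ge\sqrt{0.9}-2\varepsilon>\frac{11}{12}$.

Finally, an affine combination of visited points has $t=0$, and every point satisfies $\sigma t\le0$ for one of the two signs. This proves the two consequences. $\square$

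Three comments clarify the scope of the theorem.

First, the bound $\frac12$ on $a_k,b_k$ in (2) can be replaced by any fixed $\Gamma\ge\frac12$, with constants depending on $\Gamma$. One builds the examples for the tolerances $2\Gamma\delta_{\rm up}$ and $2\Gamma\delta_{\rm low}$ and divides both maps by $2\Gamma$. The claim then follows from the standard inequality $\|x-P_Y(x-\theta F(x))\|\ge\theta V(x)$ for $\theta\in(0,1]$.

Second, nonlinearity is essential. For affine maps, $x\mapsto\Phi_\tau(x)^\top(x-y)$ is convex, so (4) bounds the primal gap of the subproblem at the mean. Then [11, Proposition 1] and our bound on $V$ show that $O(\delta^{-4})$ projection steps suffice.

Third, averaged extragradient methods are strictly suboptimal for this criterion. Anchoring drives $\operatorname{dist}(0,\Phi_\tau(x)+N_Y(x))$, where $N_Y$ is the normal cone, to $O(1/k)$ with $k$ evaluations [3]; see also [4]. With $\tau$ of order $1/\delta$, Proposition 1 and Lemma 2 of [11] turn this into a $(\delta,\delta)$-solution after $O(\delta^{-2})$ evaluations. By Theorem 2, no choice of weights in (2) does better than order $\delta^{-3}$.

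## 5 Two further examples

The problems of Theorem 2 depend on the tolerances. Our next example does not. It selects, by convex minimization, a solution of a linear variational inequality.

Let $\varphi(\rho)=\exp(-1/(\rho-\frac12))$ for $\rho\in(\frac12,1]$, and $\varphi(\rho)=0$ for $\rho\le\frac12$. For $r=\rho-\frac12>0$ we have $\varphi'=\varphi/r^2$ and $\varphi''=\varphi\,(1-2r)/r^4$. So $\varphi$ is smooth, nondecreasing and convex on $[0,1]$, and
$$\varphi\varphi''\le(\varphi')^2\le16e^{-4}. \tag{6}$$
Define
$$\begin{gathered}
F(x)=\tfrac13(Ju,s,0),\qquad G=\tfrac13\nabla f,\\
f(x)=\tfrac12\big(\varphi(\|u\|^2)-s-t\big)_+^2+\tfrac12(s-t)_+^2+\tfrac12t^2-s.
\end{gathered} \tag{7}$$
The function $f$ is convex on $Y$ and has a Lipschitz gradient, so (A1)–(A3) hold. We have $S=\{(0,0,t):|t|\le1\}$, and the origin is the only solution.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Consider any explicit run on problem (7) from $y^0=(e_1,1,1)$ with $0\le b_k\le a_k\le1$. For every $\delta\in(0,10^{-7}]$ and every $K\le c\,\delta^{-6}/\ln^6(1/\delta)$, the convex hull of $y^0,\dots,y^K$ contains no $(\delta,\delta)$-solution, and its distance from the solution is at least $9\delta$.*

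*Proof.* We write a step as $(u,s,t)\mapsto(u^+,s^+,t^+)$ and put
$$a=\frac{a_k}3,\quad b=\frac{b_k}3,\quad \rho=\|u\|^2,\quad p=(\varphi(\rho)-s-t)_+,\quad q=(s-t)_+,\quad g=1+p-q.$$
Before projection, the new point is
$$\big((1-2bp\varphi'(\rho))u-aJu,\ \ (1-a)s+bg,\ \ (1-b)t+b(p+q)\big).$$
If $s,t\ge0$, then $1-s\le g\le2$. So $s$ and $t$ stay nonnegative along the run. Since $p+q\ge\varphi(\rho)-2t$ and $3b\le1$, we also have
$$t^+\ge\min\{t,\varphi(\rho)/3\}. \tag{8}$$

Define the real number $m\ge10$ by $e^{-m-1}=27\delta$, and set
$$\bar\rho=\tfrac12+\tfrac1m,\qquad h=\varphi(\bar\rho)=e^{-m},\qquad\mu=4\varphi'(\bar\rho)=4m^2e^{-m}\le\tfrac1{16}.$$
We use the potential $E=\min\{\rho,\bar\rho\}-\mu(h-s)_+^2$ and claim that
$$E_k\ge\bar\rho-\mu h^2-\frac{k\mu^2h^4}4\qquad\text{for }k\le\frac{e^{6m}}{16m^6}. \tag{9}$$
Each subtracted term is at most $1/(4m^2)$. Thus (9) implies $\rho_k\ge\frac12+\frac1{m+1}$.

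Inequality (9) holds whenever $\rho_k\ge\bar\rho$, in particular for $k=0$. For the induction step we may therefore assume $\rho\ge\frac12$ and $\rho^+<\bar\rho$. Then
$$\rho^+\ge\rho-4b(\varphi(\rho)-s)_+\varphi'(\rho)+a^2/2.$$
By (6), the derivative of the right-hand side with respect to $\rho$ is almost everywhere at least $1-\frac43\cdot32e^{-4}>0$. So we may replace $\rho$ by $\min\{\rho,\bar\rho\}$, which gives
$$\rho^+\ge\min\{\rho,\bar\rho\}-b\mu(h-s)_++a^2/2. \tag{10}$$

The function $s\mapsto-(h-s)_+^2$ has a $2$-Lipschitz derivative, and its value is unaffected by truncating $s$ at $1$. Its increment in one step is therefore at least
$$2(h-s)_+(bg-as)-(bg-as)^2\ge b(h-s)_+-ah^2/2-4a^2. \tag{11}$$
Here we used $g\ge\frac12$ for $s<h$, together with $|bg-as|\le2a$. Combining (10) and (11),
$$E^+-E\ge a^2/4-a\mu h^2/2\ge-\mu^2h^4/4.$$
This proves (9). For a suitable $c$, its range includes every $k\le K$.

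By (8), all of $y^0,\dots,y^K$ have $t\ge e^{-m-1}/3=9\delta$. So does every point $z=(u,s,t)$ of their convex hull, which proves the claim on the distance.

Suppose that $V(z)\le\delta$. Then $s\le3\delta$ and, by Lemma 2, $\|u\|\le6\delta$. Hence $p=q=0$ at $z$. Testing with $(0,0,-1)\in S$ gives
$$\operatorname{Gap}(z)\ge\tfrac13\big(t(t+1)-s\big)\ge2\delta. \qquad\square$$

We now turn to PATA with the parameters of [11, Theorem 2]. Its outer iteration $i$ uses $\tau=\max\{1,i\}$ and starts from the last projected iterate, which we relabel $y^0$. With $\gamma_0=1$ and $\gamma_j=1/(2\sqrt j)$ for $j\ge1$, it computes
$$y^{j+1}=P_Y\big(y^j-\gamma_j\Phi_\tau(y^j)\big),\qquad z^N=\frac{\sum_{j=0}^N\gamma_jy^j}{\sum_{j=0}^N\gamma_j}.$$
The outer iteration ends at the first $N\ge1$ for which
$$\max_{y\in Y}\Phi_\tau(z^N)^\top(z^N-y)\le\tau^{-2}. \tag{12}$$

**Theorem 4.** *Let $\delta\in(0,10^{-3}]$ and $I=\lfloor1/(4\delta)\rfloor$. There is a problem satisfying (A1)–(A3), with $\Lambda\le5$, $L_F\le\frac45$ and $G$ constant, on which the following holds. If PATA with the above parameters starts from $(e_1,1,0)$, then every convex combination $z$ of the iterates of its first $2^{-36}I^9$ steps has $V(z)>\delta$.*

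*Proof.* Take Family B with $\omega=\sigma=1$ and $\varepsilon=512/I^2\le\frac1{50}$.

A step replaces $s$ by a convex combination of $s$ and $1/\tau$, and $t$ by a convex combination of $t$ and $\varepsilon\psi(u)$. So $t\in[0,\varepsilon/12]$ throughout. While $i\le2I$, all iterates have $s\ge1/(2I)\ge2\delta$, and their convex combinations have $V\ge\frac34s>\delta$. It remains to show that each outer iteration with $i\ge I$ takes more than $\varepsilon^{-4}=2^{-36}I^8$ steps.

Suppose that $\|u\|\ge\frac56$. Before projection, a step of size $\gamma\le1$ produces a vector whose component along $u$ is at least $\frac56$ and whose orthogonal component has length $\frac34\gamma\|u\|$. Hence $\|u\|\ge\frac56$ throughout.

In each outer iteration, the first step has $\gamma_0=1$ and produces a vector of length at least $\frac{25}{24}$. Thus $\|u^1\|=1$, and also $(u^0)^\top u^1\ge0$. If $\|u^j\|=1$ and $1\le j\le\varepsilon^{-4}$, then $\gamma_j\ge\varepsilon^2/2$. The squared length before projection is then
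$$(1-\gamma_j\varepsilon^2/8)^2+\tfrac9{16}\gamma_j^2\ge1.$$
Consequently $\|u^j\|=1$ and $t^{j+1}=(1-\frac34\gamma_j)t^j$ for all these $j$. Since $\gamma_1=\frac12$,
$$t^j\le\frac\varepsilon{12}-\frac\varepsilon{32}\qquad\text{for }2\le j\le\varepsilon^{-4}. \tag{13}$$

Let $1\le N\le\varepsilon^{-4}$ and $z^N=(\bar u,\bar s,\bar t)$. If $\|\bar u\|\ge\frac12$, the point $y=(-J\bar u/\|\bar u\|,\bar s,\bar t)$ shows that the left-hand side of (12) is at least $\frac38$. This case includes $N=1$, because then $\|\bar u\|=\|2u^0+u^1\|/3\ge\frac59$.

Otherwise $N\ge2$ and $\psi(\bar u)=\frac1{12}$. The indices $j\ge2$ carry a share of the weight of at least $\gamma_2/(\gamma_0+\gamma_1+\gamma_2)>\frac16$. So (13) gives $\bar t\le\varepsilon/12-\varepsilon/192$. With $y=(\bar u,\bar s,1)$, the left-hand side of (12) is at least
$$\frac\varepsilon{256}(1-\bar t)>\frac\varepsilon{512}=I^{-2}\ge i^{-2}.$$
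In both cases the test (12) fails. $\square$

## 6 Conclusions

The exponent nine in [11, Theorem 2] is exact for the parameters used there. Other parameters lower it to six, and no nonnegative stepsizes, Tikhonov parameters or weights lower it further. Bounded extragradient-type steps give exactly three. To do better, a method has to leave the classes (1) and (2), for example by anchoring.

Two questions remain open here. For $\delta_{\rm low}>\delta_{\rm up}$, Theorem 1 still applies, but our examples do not match it, because infeasibility of size $\delta_{\rm low}$ can offset the upper-level gap. We also make no claim on the optimality of the dual-gap bound in [11, Theorem 3].

## Appendix

The first lemma verifies the assumptions for the problems of section 4.

**Lemma 1.** *Families A and B satisfy (A1)–(A3) with $\Lambda\le5$. In Family B, $L_F\le\frac45$.*

*Proof.* The diameter of $Y$ is $2\sqrt3$. We write $\Delta$ for the difference between the values at two points $x,x'\in Y$.

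In Family A, $F$ is monotone and $1$-Lipschitz, with $\|F\|\le2$. For $G$, order the points so that $\ell\ge\ell'$, and put $X=\varepsilon\ell\|\Delta u\|$ and $Q=\varepsilon J+\varepsilon^2\,\mathrm{Id}$. We have
$$\Delta(\ell^2Qu)=\ell^2Q\Delta u+(\ell^2-\ell'^2)Qu',\qquad\ell^2-\ell'^2\le\ell|\Delta s|,\qquad\|Qu'\|\le\sqrt2\,\varepsilon.$$
Moreover, $\varepsilon|\Delta(\ell\chi)|\le X+|\Delta s|/4$. Therefore
$$\begin{aligned}
\Delta G^\top\Delta x&\ge X^2-\sqrt2X|\Delta s|+2|\Delta s|^2+|\Delta t|^2-|\Delta t|\big(X+|\Delta s|/4\big)\\
&=\Big(\frac X{\sqrt2}-|\Delta s|\Big)^2+\frac{(X-|\Delta t|)^2}2+\Big(|\Delta s|^2+\frac{|\Delta t|^2}2-\frac{|\Delta s||\Delta t|}4\Big)\ge0.
\end{aligned}$$
The map $G$ differs from $(\omega Ju,-4\ell,t)$ by a map whose norm and Lipschitz constant are at most $5\varepsilon$. So $L_G\le3$ and $\|G\|\le5$.

In Family B, $G$ is constant. The map $d$ is firmly nonexpansive and $|\Delta\psi|\le\|\Delta d\|$. Hence
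$$\tfrac43\Delta F^\top\Delta x\ge\varepsilon^2\|\Delta d\|^2+|\Delta t|^2-\varepsilon\|\Delta d\||\Delta t|\ge0.$$
Finally, $L_F\le\frac34(1+\varepsilon+\varepsilon^2)\le\frac45$ and $\|F\|\le2$. $\square$

The second lemma bounds the residual of a rotating field from below.

**Lemma 2.** *If the $u$-component of $F(x)$ is $\lambda u+\kappa Ju$ with $\lambda\in[0,1)$ and $\kappa\in[0,1]$, then $V(x)\ge\kappa\|u\|/2$.*

*Proof.* We may assume $u\ne0$. The projection of $(1-\lambda)u-\kappa Ju$ onto $\mathbb B$ lies on the line spanned by that vector. The distance from $u$ to this line is $\kappa\|u\|/\sqrt{(1-\lambda)^2+\kappa^2}$. $\square$

The last lemma limits the inward motion of an extragradient-type run.

**Lemma 3.** *Consider a run (2) with $\rho_0=1$, and let $\varepsilon\in(0,1]$. Suppose that, for all $k$ and all $x\in Y$, the $u$-component of $a_kF(x)+b_kG(x)$ equals*
$$\beta_k(x)\big(\varepsilon Ju+\lambda(x)u\big),\qquad\beta_k(x)\in[0,\tfrac12],\quad\lambda(x)\in[0,\varepsilon^2]. \tag{14}$$
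*Then the $u$-components of $x^k$ and $P_Y(w^k)$ are within $2\varepsilon$ of $u^k$, and*
$$\rho_k\ge1-20\varepsilon^2\sum_{j<k}\beta_j(x^j).$$

*Proof.* Let $\hat u$ and $\bar u$ be the $u$-components of $w^k$ and $x^k$. The vectors (14) have norm at most $\varepsilon$. If $\|u^k-u^{k-1}\|\le2\varepsilon$, then $\|\hat u-u^k\|\le\varepsilon$. By nonexpansiveness, $P_{\mathbb B}(\hat u)$, $\bar u$ and $u^{k+1}$ are then within $2\varepsilon$ of $u^k$. The first claim follows by induction, and so does $\|\hat u-\bar u\|\le3\varepsilon$.

Let $g$ be the vector (14) at $x^k$. Since $(J\bar u)^\top\hat u=(J\bar u)^\top(\hat u-\bar u)\le3\varepsilon$ and $\bar u^\top\hat u\le2$, we have $g^\top\hat u\le5\varepsilon^2\beta_k(x^k)$. Thus
$$\rho_{k+1}\ge\min\{1,\ \|\hat u\|^2-10\varepsilon^2\beta_k(x^k)\}.$$
Convexity of the squared norm gives $\|\hat u\|^2\ge\rho_k+\alpha_k(\rho_k-\rho_{k-1})$. The decrements $D_k=(\rho_k-\rho_{k+1})_+$ therefore satisfy
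$$D_k\le\tfrac12D_{k-1}+10\varepsilon^2\beta_k(x^k),\qquad D_{-1}=0.$$
Summing over $k$ proves the second claim. $\square$

## References

1. Alves, M.M., Chen, K., Fukuda, E.H.: An inertial iteratively regularized extragradient method for bilevel variational inequality problems. arXiv:2507.16640
2. Boţ, R.I., Chenchene, E., Csetnek, E.R., Hulett, D.A.: Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819
3. Cai, Y., Oikonomou, A., Zheng, W.: Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. In: International Conference on Machine Learning (2024)
4. Diakonikolas, J.: Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. In: Conference on Learning Theory (2020)
5. Dvurechensky, P., Marschner, M., Shtern, S., Staudigl, M.: Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791
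6. Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer (2003)
7. Facchinei, F., Pang, J.S., Scutari, G., Lampariello, L.: VI-constrained hemivariational inequalities: distributed algorithms and power control in ad-hoc networks. Mathematical Programming **145**, 59–96 (2014)
8. Golowich, N., Pattathil, S., Daskalakis, C., Ozdaglar, A.: Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. In: Conference on Learning Theory (2020)
9. Kaushik, H.D., Yousefian, F.: A method with convergence rates for optimization problems with variational inequality constraints. SIAM Journal on Optimization **31**(3), 2171–2198 (2021)
10. Lampariello, L., Neumann, C., Ricci, J.M., Sagratella, S., Stein, O.: An explicit Tikhonov algorithm for nested variational inequalities. Computational Optimization and Applications **77**(2), 335–350 (2020)
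11. Lampariello, L., Priori, G., Sagratella, S.: On the solution of monotone nested variational inequalities. arXiv:2105.13463
12. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM Journal on Optimization **15**(1), 229–251 (2004)
13. Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Mathematical Programming **185**, 1–35 (2021)
14. Samadi, S., Yousefian, F.: Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. arXiv:2307.12511
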